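# No Worst Propensities: A First-Order Proof of the Generalization Bound for Debiased Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for propensity-weighted recommenders rest on Hoeffding's inequality, and through it on an estimate of exponential moments. This paper gives a self-contained proof of the generalization bound of Schnabel et al. (2016) that needs no such estimate. The idea is to choose the propensities under which the underlying tail bound fails by the largest factor, and to perturb them so that it fails by more. This takes one first derivative and the inequality $q(1-q)\le 1/4$. The proof covers both known and inaccurate propensities, with no loss in the constants.

## 1. Introduction

A recommender system sees only some ratings, and some are more likely to be seen than others. For example, a listener is more likely to rate a favorite song than one she skipped. Schnabel et al. (2016) correct for this by dividing each observed loss by its probability of being observed, called its propensity. Their main guarantee (their Theorem 5.2) bounds the true risk of the predictor that minimizes the weighted loss, even when the propensities are inaccurate. Their Theorem 4.2 is the case of exact propensities.

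Nearly all the difficulty of this guarantee lies in a tail bound for a weighted sum of coin flips, so a simpler proof has to simplify that step. The usual arguments fix the propensities and estimate the tail probability. We instead fix the set of bad observation patterns and ask which propensities are worst for it. The answer requires only a first-order calculation.

The contribution has two parts. First, we give a short extremal proof of the tail bound that uses no moment generating function, entropy, convexity, second derivative, or tuned parameter. Second, we deduce all three probability bounds of Schnabel et al. from it. The entire proof of the main theorem is in Appendices A.1 and A.2, and it invokes no result from the literature.

## 2. Related Work

The proof of Schnabel et al. (2016) combines Hoeffding's (1963) inequality, a union bound, and a formula for the bias. (Their appendix is not included in the version consulted, so this description is from memory.) The same scheme remains in use for related estimators (e.g., Chapagain, 2026). We keep the union bound and the bias calculation, which take a line each, and replace the argument behind the concentration step.

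Many proofs of that step are known. The standard one bounds exponential moments (Hoeffding, 1963; Bandeira et al., 2026). Another conditions on the bad event and uses relative entropy (Marton, 1986; see also Impagliazzo et al., 2012; Hambardzumyan & Li, 2020). Mulzer (2018) surveys combinatorial and encoding proofs for unweighted sums. These give a relative-entropy exponent, which Pinsker's inequality then converts to the quadratic one. The arguments of Steinke & Ullman (2017) and Kuszmaul (2025) avoid moment generating functions but lose constants in the exponent, so they do not give the theorem as stated.

Closest to our approach are three earlier ideas. Hoeffding (1956) studied tails of unweighted sums by optimizing over the success probabilities, with the mean held fixed. Fontbona et al. (2015) prove transport-entropy inequalities by showing that an extremal violator cannot satisfy its first-order condition. Finally, differentiating the probability of an event in the Bernoulli parameters is a standard tool in percolation (the Margulis–Russo formula; see Grimmett, 1999, Chapter 2). Our direction of differentiation is the infinitesimal form of the classical exponential tilt, which also underlies likelihood-ratio proofs (Chen, 2013). To our knowledge, combining these ideas to prove the tail bound is new. The inequality itself is Hoeffding's.

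## 3. Tail Bounds for Performance Estimation

A toy example with one user and one song shows the idea. The rating is observed ($O=1$) with probability $p$. Fix a threshold $0<t<1$. The bad event $O<t$ has probability $1-p$, and for $p\ge t$ we want to bound it by $e^{-2(p-t)^2}$.

Suppose $t<p<1$, and lower $p$ by a small amount $s\,p(1-p)$. The probability of the bad event grows at relative rate $p$. The proposed bound grows at relative rate $4p(1-p)(p-t)\le p-t$, which is slower. The ratio of probability to bound therefore has no maximum with $t<p<1$. It vanishes at $p=1$, so it is largest at $p=t$, where the bound equals $1$ and holds trivially. The same reasoning works for a whole rating matrix.

### 3.1. Risk and Its Estimate

Index the $n=U\cdot I$ user–item pairs by $j$. Let $Y$ be the fixed matrix of true ratings, $\hat Y$ a prediction, and $\delta_j(Y,\hat Y)$ its loss on pair $j$. The observation indicators $O_j\in\{0,1\}$ are independent, with propensities $P_j=\Pr(O_j=1)>0$. For fixed estimates $\hat P_j>0$, the risk and its Inverse-Propensity-Scoring (IPS) estimate are

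$$
R(\hat Y)=\frac1n\sum_j\delta_j(Y,\hat Y),\qquad
\hat R_{IPS}(\hat Y\mid\hat P)=\frac1n\sum_j\frac{\delta_j(Y,\hat Y)}{\hat P_j}\,O_j .
$$

Throughout, $0<\eta<1$ and logarithms are natural. We write $\Pr_p$ for probability when the $O_j$ are independent with propensities $p\in[0,1]^n$.

### 3.2. Deviations of the Estimate

The IPS estimate has the form $w\cdot O$ for a fixed vector $w$. Such sums obey the Bernoulli case of Hoeffding's inequality (proof in Appendix A.1).

**Proposition 3.1 (Tail Bound for Weighted Observations).** *Let $P\in[0,1]^n$, $w\in\mathbb R^n$ and $\varepsilon\ge0$, and let $V>0$ satisfy $V\ge\sum_jw_j^2$. Then*

$$
\Pr\nolimits_P\big(w\cdot O<w\cdot P-\varepsilon\big)\le e^{-2\varepsilon^2/V}.
$$

Since the weights may have either sign, this includes the two-sided evaluation bound of Schnabel et al., their Proposition 3.1 (proof in Appendix A.3).

**Corollary 3.2 (Accuracy of IPS Evaluation).** *Fix $\hat Y$. Put $\rho_j=\delta_j(Y,\hat Y)/P_j$ when $P_j<1$, and $\rho_j=0$ when $P_j=1$. With probability at least $1-\eta$,*

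$$
\big|\hat R_{IPS}(\hat Y\mid P)-R(\hat Y)\big|\le\frac1n\sqrt{\frac{\log(2/\eta)}2\sum_j\rho_j^2}.
$$

## 4. Learning with Known Propensities

We next pass from evaluating one prediction to selecting one by Empirical Risk Minimization (ERM).

**Definition 4.1 (Propensity-Weighted ERM).** *For a fixed finite nonempty set $\mathcal H$ of predictions, $\hat Y^{ERM}$ denotes any minimizer of $\hat R_{IPS}(\,\cdot\mid\hat P)$ over $\mathcal H$.*

When the system controls what is observed, it can take $\hat P=P$. This is the setting of Theorem 4.2 of Schnabel et al. (proof in Appendix A.2).

**Theorem 4.2 (Generalization with Known Propensities).** *Suppose $\hat P=P$ and $0\le\delta_j(Y,\hat Y)\le\Delta$ for all $j$ and all $\hat Y\in\mathcal H$. With probability at least $1-\eta$,*

$$
R(\hat Y^{ERM})\le\hat R_{IPS}(\hat Y^{ERM}\mid P)+\frac\Delta n\sqrt{\frac{\log(2|\mathcal H|/\eta)}2}\sqrt{\sum_j\frac1{P_j^2}}.
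$$

## 5. Learning with Inaccurate Propensities

When users choose what to rate, $\hat P$ generally differs from $P$ and a bias term appears. The following is the main theorem, Theorem 5.2 of Schnabel et al. (proof in Appendix A.2).

**Theorem 5.1 (Generalization with Inaccurate Propensities).** *Let $\hat P_j>0$ be arbitrary fixed estimates, and suppose $0\le\delta_j(Y,\hat Y)\le\Delta$ for all $j$ and all $\hat Y\in\mathcal H$. With probability at least $1-\eta$,*

$$
R(\hat Y^{ERM})\le\hat R_{IPS}(\hat Y^{ERM}\mid\hat P)
+\frac\Delta n\sum_j\left|1-\frac{P_j}{\hat P_j}\right|
+\frac\Delta n\sqrt{\frac{\log(2|\mathcal H|/\eta)}2}\sqrt{\sum_j\frac1{\hat P_j^2}}. \tag{1}
$$

The original statement leaves implicit the loss range, the confidence level, and the convention that $\hat P$ does not depend on $O$. Estimates computed from independent data are covered by conditioning on those data.

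Some such convention is necessary. Take one hypothesis with all losses equal to $\Delta=1$, and let $P_j=1/2$ and $\hat P_j=(1+O_j)/2$. The left side of (1) is $1$, while the right side tends in probability to $3/4$ as $n\to\infty$.

## 6. Evaluation of the Proof

### 6.1. What does the argument remove?

A proof that cites Hoeffding's inequality is shorter on the page, because the citation holds the work. We therefore compare complete proofs of Proposition 3.1, each specialized to coin flips. The remaining step, Appendix A.2, is common to all of them.

| | Exponential moments | Relative entropy | This paper |
|---|---|---|---|
| Starting point | Markov's inequality for $e^{\lambda w\cdot(P-O)}$ | Condition on the bad event | Take the worst propensities |
| Use of independence | Factor the moment | Superadditivity of relative entropy | Product rule |
| Scalar inequality | $\log(1-p+pe^{-z})+pz\le z^2/8$ | $\mathrm{KL}(q\Vert p)\ge2(q-p)^2$ | $q(1-q)\le1/4$ |
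| Its usual proof | Two derivatives, $r(1-r)\le1/4$, Taylor's theorem | Differentiate, use $r(1-r)\le1/4$, integrate | $(2q-1)^2\ge0$ |
| Last step | Optimize $\lambda$ | Cauchy–Schwarz | Read off a sign |

Both classical routes first turn $r(1-r)\le1/4$ into a transcendental inequality, either Hoeffding's lemma or Pinsker's inequality, and then turn that into a tail bound. The extremal proof applies the quadratic inequality directly, so the intermediate lemma disappears. In exchange it uses the fact that a continuous function on a compact set attains its maximum.

### 6.2. What happens when propensities are small?

Most ratings are rarely observed, and then $q(1-q)\le1/4$ is wasteful. For nonnegative losses our perturbation only lowers propensities, so the same proof gives a sharper bound (proof in Appendix A.4).

**Corollary 6.1 (Generalization with Small Propensities).** *Let $v_j=P_j(1-P_j)$ if $P_j\le1/2$, and $v_j=1/4$ otherwise. Theorem 5.1 remains true with the last term of (1) replaced by*

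$$
\frac\Delta n\sqrt{2\log(|\mathcal H|/\eta)\sum_j\frac{v_j}{\hat P_j^2}}.
$$

For uniform propensities $\hat P_j=P_j=p\le1/2$, this improves the order of the term from $1/(p\sqrt n)$ to $1/\sqrt{pn}$. Lower-tail bounds of this kind are classical (Hoeffding, 1963, Theorem 1; Maurer, 2003). Here they require no new scalar lemma.

## 7. Conclusions

We proved the generalization bound for propensity-weighted ERM from first principles, at full strength. If the underlying tail bound failed, it would have a worst counterexample, and a small change of the propensities would make that counterexample worse. This observation replaces the exponential-moment argument, and it shows directly how the constant in the theorem comes from the largest variance of a coin flip.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Fix the threshold $t=w\cdot P-\varepsilon$, and define the polynomials

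$$
F(p)=\Pr\nolimits_p(w\cdot O<t),\qquad g(p)=w\cdot p-t .
$$

Since $g(P)=\varepsilon$, it suffices to show that $\Phi=F\,e^{2g^2/V}$ is at most $1$ on the compact set $K=\{p\in[0,1]^n: g(p)\ge0\}$.

Let $q$ maximize $\Phi$ on $K$, and suppose $\Phi(q)>1$. Then $F(q)>0$, and $g(q)>0$ because $F\le1$. Perturb $q$ to

$$
q_j(s)=q_j-s\,w_j\,q_j(1-q_j).
$$

This stays in $K$ for small $s\ge0$, since $g(q)>0$ and coordinates equal to $0$ or $1$ do not move. Checking the cases $x_j=0$ and $x_j=1$ shows that, for every pattern $x\in\{0,1\}^n$,

$$
\Pr\nolimits_{q(s)}(O=x)=\Pr\nolimits_q(O=x)\prod_j\big(1+s\,w_j(q_j-x_j)\big).
$$

Hence the derivatives along $q(s)$ at $s=0$ satisfy

$$
F'=\sum_{x:\,w\cdot x<t}\Pr\nolimits_q(O=x)\,(w\cdot q-w\cdot x)>g(q)F(q),
\qquad
g'=-\sum_jw_j^2\,q_j(1-q_j)\ge-\frac V4 .
$$

Therefore

$$
(\log\Phi)'=\frac{F'}{F(q)}+\frac{4g(q)\,g'}V>g(q)-g(q)=0,
$$

which contradicts the maximality of $q$. ∎

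### A.2. Proof of Theorems 5.1 and 4.2

Assume $\Delta>0$, since otherwise every term vanishes. Put

$$
V=\frac{\Delta^2}{n^2}\sum_j\frac1{\hat P_j^2},\qquad
\varepsilon=\sqrt{\frac V2\log\frac{2|\mathcal H|}\eta},
$$

so that $\varepsilon$ is the last term of (1). For $\hat Y\in\mathcal H$, let $w_j=\delta_j(Y,\hat Y)/(n\hat P_j)$. Then $\sum_jw_j^2\le V$, and

$$
R(\hat Y)-\hat R_{IPS}(\hat Y\mid\hat P)
=\frac1n\sum_j\delta_j(Y,\hat Y)\Big(1-\frac{P_j}{\hat P_j}\Big)+w\cdot(P-O).
$$

The first term on the right is at most $\frac\Delta n\sum_j|1-P_j/\hat P_j|$. By A.1, the second exceeds $\varepsilon$ with probability at most $\eta/(2|\mathcal H|)$. Summing these probabilities over $\mathcal H$ shows that, with probability at least $1-\eta/2\ge1-\eta$, the bound (1) holds for all $\hat Y\in\mathcal H$ at once. In particular it holds for $\hat Y^{ERM}$. Theorem 4.2 is the case $\hat P=P$. ∎

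### A.3. Proof of Corollary 3.2

Let $w=\rho/n$. Since $O_j=1$ almost surely when $P_j=1$, the estimation error equals $w\cdot(O-P)$ almost surely. If $w=0$, there is nothing to prove. Otherwise apply Proposition 3.1 to $w$ and to $-w$, with $V=\sum_jw_j^2$ and $\varepsilon=\sqrt{(V/2)\log(2/\eta)}$. Each tail has probability at most $\eta/2$. ∎

### A.4. Proof of Corollary 6.1

Take $\Delta>0$ and the nonnegative weights $w$ of A.2, and now put $V=4(\Delta/n)^2\sum_jv_j/\hat P_j^2>0$. In A.1, add the constraints $p_j\le P_j$ to the definition of $K$. The set is still compact and contains $P$. The perturbation respects the new constraints because $w\ge0$.

On this set $q_j(1-q_j)\le v_j$, so $g'\ge-V/4$ still holds, and A.1 gives the tail bound with the new $V$. Repeating A.2 with $\varepsilon=\sqrt{(V/2)\log(|\mathcal H|/\eta)}$ gives total failure probability at most $\eta$. ∎
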